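# Compression in Federated Learning With Heterogeneous Data: A Sharp Threshold at $d^{1/3}$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized federated algorithms spend about $d$ bits each time they contact a client, where $d$ is the model size. We ask whether any combination of compression, local computation and asynchronous scheduling can beat the resulting cost of "rounds times model size." We answer this question for linearly constrained models with arbitrarily heterogeneous data, where $\widetilde O(1/\varepsilon)$ rounds suffice for accuracy $\varepsilon$.

For every $\eta>0$ and a large enough polynomial number of clients, every randomized protocol must exchange at least $d^{1-\eta}\min\{1/\varepsilon,d^{1/3}\}$ bits per client. The product cost is therefore essentially optimal for up to $d^{1/3}$ rounds. This threshold is sharp: an algorithm that contacts each client on its own schedule needs only $\widetilde O(d\,(d/\varepsilon)^{1/4})$ bits per client. As a consequence of the lower bound, distributed linear programming and constrained convex federated learning require $d^{4/3-\eta}$ bits per client.

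## 1 INTRODUCTION

In federated learning (FL), a server trains a model on data that stays with $n$ clients (McMahan et al., 2017). When the clients' data differ, a single client may hold the one example that rules out the current model. The server must then keep consulting all of them, and communication becomes the main cost.

Much work aims to make each consultation cheap. QuAFL (Zakerinia et al., 2024) shows that heterogeneous data, partial asynchrony and quantization can be supported together, at $\widetilde O(d)$ bits per contact. Its total cost is still the number of contacts multiplied by the model size.

It is not clear that this product is necessary. Consecutive models are close, clients remember earlier messages, and the server can concentrate on the clients that matter. When $n$ is large, the published lower bounds for unrestricted protocols are only about $d$ bits per client, which is the cost of a single round. They leave open whether an entire training run could cost a typical client about as much as one model download.

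**Contribution.** We rule out this possibility and determine exactly how far the product cost is optimal. The clients hold linear constraints, and the server must satisfy all of them up to $\varepsilon$.

1. Every protocol needs $d^{1-\eta}\min\{1/\varepsilon,d^{1/3}\}$ bits per client. Messages, memory, local computation and scheduling are unrestricted.
2. There is a protocol with $\widetilde O(d\min\{1/\varepsilon,(d/\varepsilon)^{1/4}\})$ bits per client, when $n$ is large.

The bounds match for $\varepsilon\ge d^{-1/3}$. For every polynomially smaller $\varepsilon$, the product $d/\varepsilon$ is beaten by a polynomial factor.

**Overview.** The hard instance hides a chain of constraints at random clients. Each constraint tells the server what to look for next. We make the server pay almost $d$ bits to almost every client for each link of the chain.

There are two difficulties. First, linear constraints allow fractional solutions, which can drift off a long chain. We prevent this with a recursive encoding in which a wrong solution rarely meets the correct chain. Second, the server could prepare for all links at once, for instance by exchanging sketches in advance. We show that this preparation is nearly as expensive as following the chain. The main tool is a transportation inequality for correlated Gaussian vectors.

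**Related Work.** Tsitsiklis and Luo (1987) introduced the bit complexity of distributed convex optimization. Korhonen and Alistarh (2021) proved an unconditional bound of order $nd$, times a logarithm, for $n$ clients. Vempala et al. (2020) studied linear systems and linear programs. Ghadiri et al. (2024) solved well-conditioned linear programs with $\widetilde O(nd^{3/2}+d^2)$ bits, and proved a lower bound of order $nd$ times the word length under a restriction on rounds. Quadratic bounds such as that of Dagan et al. (2019) concern two parties and do not grow with $n$. Bounds that grow with the number of iterations usually restrict the algorithm or its oracle (Arjevani and Shamir, 2015; Woodworth and Srebro, 2016). *To our knowledge, no published bound for unrestricted protocols exceeds $d$ bits per client by a polynomial factor when $n$ is large.*

We build on several known ideas. Chains of hidden directions come from parallel oracle lower bounds (Nemirovski, 1994; Bubeck et al., 2019), and pointer chasing is classical (Nisan and Wigderson, 1993). Lemma A.2 is a rectangle inequality with an auxiliary distribution, in the style of Chakrabarti and Regev (2012). It is also related to the correlation bounds of Hadar et al. (2019). Our algorithm combines Clarkson's (1995) reweighting with sketches that detect large changes in slacks, as in van den Brand et al. (2020).

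## 2 THE SETTING AND THE ALGORITHM

### 2.1 System Overview

**Optimization Setting.** The server holds a compact convex set $\mathcal K\subseteq[-d^2,d^2]^d$ of admissible models. Each of $n$ clients holds at most $d$ affine functions $\sigma$, normalized so that $|\sigma|\le1$ on $\mathcal K$. Their coefficients are multiples of $d^{-10}$ of magnitude at most $d^2$. No relation between the clients' data is assumed.

We are promised that some $x^*\in\mathcal K$ satisfies $\sigma(x^*)\ge0$ for every $\sigma$. With probability at least $2/3$, the server must output $x\in\mathcal K$ such that

$$\sigma(x)\ge-\varepsilon\quad\text{for every }\sigma. \tag{1}$$

For example, $\sigma$ may be the margin of a labeled example minus a target margin. The set $\mathcal K$ is the server's private input.

**System Model.** We use the coordinator model with shared randomness. In one *contact*, the server sends a bit to a client of its choice and receives a bit back. The reply may be any function of the client's data, the random string, and the history of its link. Longer messages take a constant number of contacts per bit. The server may contact clients in any adaptive order and at any rates, and computation is free. The cost is the expected number of contacts on the worst instance. The notation $\widetilde O$ hides powers of $\log(nd/\varepsilon)$.

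### 2.2 Algorithm Description

The algorithm runs in phases with $h=1,\frac12,\frac14,\dots$, and stops once $h\le\varepsilon$. A phase starts from $x^0\in\mathcal K$ with $\sigma(x^0)\ge-h$ for all $\sigma$. Define

$$m_\sigma=\sigma(x^0)+2h,\qquad y_\sigma(x)=\sigma(x)/m_\sigma .$$

Let $y_i(x)\in\mathbb R^d$ list these values for client $i$, padded with zero constraints. Let $b$ be the convex function with $b(0)=0$ and $b'(t)=-1/(t_++h/2)$. The server uses the potential

$$\Phi(x)=h\,\widehat{\mathbb E}\,y_\sigma(x)^2+\widehat{\mathbb E}\,b(\sigma(x))+\|x\|^2/d^5,$$

where $\widehat{\mathbb E}$ averages over a uniform sample of constraints. Its current model $x$ always minimizes $\Phi$ over $\mathcal K$, subject to the constraints *imposed* so far in the phase. To *refresh* client $i$ is to send it $x$, receive $y_i(x)$, and set $x^{(i)}=x$.

> **Algorithm 1** (one phase, with parameter $\theta\ge1$).
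>
> 1. Broadcast $x^0$, draw the uniform sample, and refresh all clients. Give every constraint weight $1$.
> 2. Each client uploads the affine map $S_iy_i(\cdot)$, where $S_i$ is a shared random sign matrix with $K=\widetilde O(\theta)$ rows.
> 3. Repeat $R=\lceil20\theta\log_2(end)\rceil$ times:
>    - **(a)** Sample constraints in proportion to their weights, and impose them.
>    - **(b)** Scan the clients that have not raised an alarm. Put $v=y_i(x)-y_i(x^{(i)})$. If $\|S_iv\|^2/K>\theta^3$, refresh client $i$. Otherwise estimate $y_i(x)$ by $y_i(x^{(i)})+S_i^\top S_iv/K$. If a value is below $-\theta/2$, the client *raises an alarm*: download and impose all its constraints, then restart the scan.
>    - **(c)** Broadcast $x$. Double the weight of every constraint with $y_\sigma(x)<-1/20$.
> 4. Return $(9\bar x+x^0)/10$, where $\bar x$ averages the $R$ models broadcast in (c).

The server performs the scan itself, using the uploaded maps. Between broadcasts, it contacts a client only when that client's constraints have moved substantially or appear violated. For $\theta=1/\varepsilon$ we omit steps 2 and 3(b).

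## 3 COMMUNICATION ANALYSIS

### 3.1 Main Results

**Theorem 3.1.** *For every $\eta\in(0,1/3]$ there is a constant $c$ such that the following holds for all sufficiently large $d$. If $d^c\le n\le d^{\ln d}$ and $0<\varepsilon\le d^{-\eta}$, then every protocol for (1) has cost at least*

$$n\,d^{1-\eta}\min\{1/\varepsilon,\ d^{1/3}\}.$$

*This holds even if $\mathcal K$ is given by $\mathrm{poly}(d)$ linear inequalities with $O(\log d)$-bit coefficients.*

**Theorem 3.2.** *For $0<\varepsilon<1$, Algorithm 1 with $\theta=\min\{1/\varepsilon,(d/\varepsilon)^{1/4}\}$ solves (1) using*

$$\widetilde O(nd\,\theta)+\mathrm{poly}(d/\varepsilon,\log n)$$

*bits.*

**Discussion.** Let $\varepsilon=d^{-a}$, and let $n$ be a large enough polynomial in $d$. Up to an arbitrarily small loss in the exponent, the cost per client is as follows.

| Accuracy | Lower bound | Upper bound |
|---|---|---|
| $0<a\le1/3$ | $d/\varepsilon$ | $d/\varepsilon$ |
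| $a>1/3$ | $d^{4/3}$ | $d^{(5+a)/4}\ll d/\varepsilon$ |

In the first regime, the optimal protocol simply broadcasts a quantized model in each of $\widetilde O(1/\varepsilon)$ synchronous rounds. No coding or scheduling improves on it polynomially. In the second regime, sketches and individual schedules do.

**Corollary 3.3.** *For $n$ as in Theorem 3.1, each of the following tasks requires $\Omega(nd^{4/3-\eta})$ bits:*

1. *finding a feasible point of a linear program distributed over $n+1$ clients, each holding $\mathrm{poly}(d)$ constraints with $O(\log d)$-bit coefficients;*
2. *minimizing the average of $n$ convex losses $f_i:\mathcal K\to[0,1]$ to accuracy $d^{-1/3}/n$.*

*Proof.* Take $\varepsilon=d^{-1/3}$. For the first task, the server simulates an extra client holding the inequalities of $\mathcal K$. For the second, let $f_i$ be the largest violation $(-\sigma)_+$ at client $i$. ∎

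### 3.2 Overview of the Analysis

The complete proofs are in the Appendix. The lower bound has three steps.

**Encoding a chain.** We encode $T$ dependent table lookups in a linear program with about $T^2$ blocks of variables. Accuracy about $1/T$ forces the solution to reveal the last lookup (Lemma A.1). Each block has about $T$ variables, so the construction fits whenever $T^3\lesssim d$.

**Hiding the tables.** Every client holds $T$ random constraints per block. A table entry is stored as a weak correlation between one constraint, at one random client, and the server's input. Detecting it takes almost $d$ bits of information about that constraint or about the variables involved. With much fewer than $Td$ bits per client, the server can prepare only a small fraction of the variables (Lemma A.4).

**Final argument.** We cut the execution into epochs of slightly fewer than $nd$ contacts. Each lookup passes through several entries, so few lookups can be prepared and none is resolved by luck (Lemmas A.5 and A.6). The server therefore advances by at most one lookup per epoch.

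## 4 CONCLUSION AND LIMITATIONS

For linearly constrained models with heterogeneous data, "rounds times model size" is the true cost for up to $d^{1/3}$ rounds, and not beyond.

We do not determine the exact cost for $\varepsilon\ll d^{-1/3}$. We conjecture that it stays at $d^{4/3+o(1)}$ per client for all inverse-polynomial accuracies. The lower bound loses a factor $d^\eta$, and the number of clients it needs is a polynomial whose degree grows as $\eta\to0$. Its instances are worst-case and non-smooth. The additive term in Theorem 3.2 is large, so the algorithm serves to locate the threshold rather than as a practical method.

## References

- Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- van den Brand, J., Lee, Y. T., Sidford, A., and Song, Z. (2020). Solving tall dense linear programs in nearly linear time. *STOC*.
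- Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., and Sidford, A. (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.
- Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*
- Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. AC*M.
- Dagan, Y., Kur, G., and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. *COLT*.
- Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D. P., and Ye, G. (2024). Improving the bit complexity of communication for distributed convex optimization. *STOC*.
- Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.
- Korhonen, J. H. and Alistarh, D. (2021). Towards tight communication lower bounds for distributed optimisation. *NeurIPS*.
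- McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*.
- Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.*
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *GAFA*.
- Tsitsiklis, J. N. and Luo, Z.-Q. (1987). Communication complexity of convex optimization. *J. Complexity*.
- Vempala, S., Wang, R., and Woodruff, D. P. (2020). The communication complexity of optimization. *SODA*.
- Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Zakerinia, H., Talaei, S., Nadiradze, G., and Alistarh, D. (2024). Communication-efficient federated learning with data and client heterogeneity. *AISTATS*.

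## A The Complete Analysis: Lower Bound

### A.1 Overview and Notation

Let $J=\lceil14/\eta\rceil$. Choose a large multiple $\ell$ of $4$, and then a small $c_0\in(0,1)$, both depending only on $\eta$. Let $H$ be the largest integer with $H^{J+1}\le\min\{1/\varepsilon,c_0d^{1/3}\}$. For large $d$ we have $H\ge d^{\eta/(2J+2)}$. Set

$$T=H^J,\quad L=H^3,\quad s=H^2,\quad M=d^3,\quad\varepsilon_0=H^{-J-1},$$

$$\lambda=\lceil\ln^3d\rceil,\quad D=\lfloor d/(J+2)\rfloor,\quad I=\lfloor D/H^{10}\rfloor .$$

Then $\varepsilon\le\varepsilon_0$, $T\le d^{1/3}$ and $I\ge d^{0.9}$. Constants may depend on $\eta$. An event holds *overwhelmingly* if it fails with probability $e^{-\Omega(\lambda)}$. This property survives union bounds over $n\cdot\mathrm{poly}(d)$ events, which we use without comment.

### A.2 The Hard Instance

**A nested pointer chase.** Consider a tree of height $J$, whose nodes we call *sites*. An internal site $w$ has children $(w,h,a)$ for $h,a\in[H]$. The *labels* at depth $j$ are the elements of $[M]^{j+1}$. We write $A[v]$ for the label $A$ with its last coordinate replaced by $v$. Each label $A$ receives an independent uniform *plan* $c(A)\in[H]^H$.

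Each site $w$ has a map $F_w$ on its labels, which changes only the last coordinate.

- A leaf $\beta$ consists of $\ell$ *blocks* $(\beta,1),\dots,(\beta,\ell)$. An *entry* is a pair $e=(b,X)$ of a block and a leaf label. Entries have independent uniform values $\phi(e)\in[M]$. Starting from a label $X_0$, put $X_i=X_{i-1}[\phi((\beta,i),X_{i-1})]$ and $F_\beta(X_0)=X_\ell$. The $\ell$ entries used form the *route* $(\beta,X_0)$.
- For an internal site $w$ and a label $A$, let $w_h=(w,h,c_h(A))$. Apply $F_{w_1},\dots,F_{w_H}$ in this order to $(A,1)$. If the result is $(A,v)$, put $F_w(A)=A[v]$.

Evaluating $F_{\rm root}(1)$ visits each site at most once. It uses $T$ routes in distinct leaves, which we call the *true routes*. Fix the first $t-1$ lookups. The last coordinate of the output of true route $t$ becomes a specified coordinate of the next starting label. Hence distinct outputs lead to distinct next routes. For $t=T$, they lead to distinct values of $F_{\rm root}(1)$.

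**The server's polytope.** Each site has a variable $\mu_w\in[0,1]$. A *register* at $w$ is an array $r\in\mathbb R_+^{L\times T}$ in which every row sums to $\mu_w$. Each internal site and each block has an input register and an output register. The output register of $(\beta,i)$ is required to equal the input register of $(\beta,i+1)$.

A register has a codebook, which assigns a uniform codeword $C(A)\in[T]^L$ to each label. Registers required to be equal share their codebook. All other choices are independent. The *literal* of $A$ is

$$\frac1L\sum_{h=1}^Lr_{h,C_h(A)}\in[0,\mu_w].$$

Let $\mathrm{In}_w(A)$ and $\mathrm{Out}_w(A)$ be the literals in the first and last registers of $w$. If a literal $a$ belongs to a site with variable $\mu$, write $a\Rightarrow a'$ for the inequality

$$\mu-a'\le(1+H^{-2})(\mu-a).$$

We require $\mathrm{In}_{\rm root}(1)=1$. For every internal $w$, label $A$, value $v$ and $h<H$, we also require

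$$\mathrm{In}_w(A)\Rightarrow\mathrm{In}_{w_1}(A,1),\quad \mathrm{Out}_{w_h}(A,v)\Rightarrow\mathrm{In}_{w_{h+1}}(A,v),\quad \mathrm{Out}_{w_H}(A,v)\Rightarrow\mathrm{Out}_w(A[v]), \tag{2}$$

$$\sum_{h=1}^H\mu_{w_h}\le H\,\mathrm{In}_w(A)+2\lambda\,(\mu_w-\mathrm{In}_w(A)). \tag{3}$$

So far there are $O(\ell H^{3J+3})\le D$ variables, by the choice of $c_0$. Let $y$ collect the variables in the registers of blocks. We call their indices *columns*.

Draw independent standard Gaussian matrices $G=(G^1,\dots,G^{J+1})$, each with $D$ rows and these columns. Add variables $z^k$ with $z^k=G^ky/\sqrt D$, and fix any unused coordinates to zero. This defines $\mathcal K\subseteq\mathbb R^d$.

**The clients' constraints.** Each client has $T$ *rows* per block, at most $D/2$ in all. A row is a tuple $u=(u^1,\dots,u^{J+1})$ of vectors in $\mathbb R^D$. For a row in block $b$ of leaf $\beta$, put

$$\omega_j=\sum_kH^{1-k}\frac{\langle u^k,G^k_j\rangle}{\sqrt D},\qquad \psi=\sum_kH^{1-k}\langle u^k,z^k\rangle-\sum_{j\notin b}\omega_jy_j+6L\lambda\,\mu_\beta .$$

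The client receives $\sigma=\psi/(4sL)+2\varepsilon_0$. On $\mathcal K$ we have

$$\psi=\sum_{j\in b}\omega_jy_j+6L\lambda\,\mu_\beta,$$

but the client is not given the $\omega_j$ with $j\in b$. A *plain* row is standard Gaussian and independent of everything else.

For an entry $e=(b,X)$ and $v\in[M]$, consider the codeword of $X$ in the input register of $b$ and the codeword of $X[v]$ in its output register. Let $S_{\rm in}$ and $S_{\rm out}$ be their sets of columns, and let $S=S(e,v)$ be the union.

We now define a row *planted with* $(e,v)$. Let $P^k$ project onto the orthogonal complement of the vectors $u^k$ in the same client's other blocks. Its rank is a fixed number $D'\ge D/2$. For $k=1,\dots,J+1$ in turn, draw a standard Gaussian $u_0^k$ and set

$$u^k=(\mathrm{Id}-P^k)u_0^k+P^k\Big(\sqrt{1-\|\vartheta^k\|^2}\,u_0^k+G^k\vartheta^k\Big),\qquad \vartheta^k=\frac{\sqrt D}{D'}\Delta^k .$$

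The first shift is $\Delta^1=s(\mathbf 1_{S_{\rm out}}-\mathbf 1_{S_{\rm in}})-3\lambda\mathbf 1_S$. Each later shift cancels the previous noise on $S$. Precisely, put

$$\nu_j^k=\langle u^k,G_j^k\rangle/\sqrt D-\Delta_j^k,$$

let $\bar\nu^k$ be its average over $j\in S$, and set $\Delta^{k+1}=-H\bar\nu^k\mathbf 1_S$, with entries clipped to $[-s,s]$. We always have

$$\|\vartheta^k\|^2\le32H^7/D. \tag{4}$$

Finally, assign disjoint random *groups* of $d^3$ clients to the entries. This is possible for $c=3J+8$. For each entry $e$, *designate* a uniform client in its group and a uniform row of that client in the block of $e$. Plant this row with $(e,\phi(e))$. All other rows are plain. Call the resulting distribution $\mathbb P$.

We round $G/\sqrt D$ in the definition of $\mathcal K$, and the coefficients of each $\sigma$, to multiples of $d^{-10}$. Overwhelmingly, this changes the values of each $\sigma$ by at most $\varepsilon_0$.

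**Lemma A.1.** *Overwhelmingly, the instance is valid, and every solution of (1) determines $F_{\rm root}(1)$.*

*Proof.* Overwhelmingly, any two plans agree in at most $\lambda$ positions, and so do any two codewords of one codebook.

Also $|\nu_j^k|\le\lambda/4$ overwhelmingly, where we put $\Delta^k=0$ for plain rows. Indeed, $\nu_j^k$ is the sum of two terms. One is conditionally Gaussian with variance at most $\|G_j^k\|^2/D$. The other is a normalized sum of $D'$ independent centered subexponential variables, of scale $O(\|\vartheta^k\|)=d^{-\Omega(1)}$.

Assume these events. Then no clipping occurs, $|\omega_j-\Delta_j^1|\le\lambda$, and $|\sigma|\le1$ on $\mathcal K$. For a planted row, the noise sums over $S$ telescope:

$$\Big|\sum_{j\in S}\omega_j+6L\lambda\Big|=2LH^{-J}|\bar\nu^{J+1}|\le4sL\varepsilon_0 . \tag{5}$$

*Feasibility.* Set $\mu_w=1$ at the visited sites, and write the codewords of the labels that occur into their registers. Set the other sites to zero.

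The left literal in an implication of (2) is either $1$ or at most $\mu\lambda/L$. In the first case the right literal is also $1$. In the second case the inequality is automatic. For (3), the left side is $H$ if $w$ is visited with label $A$. It is at most $\lambda$ if $w$ is visited with another label, and $0$ if $w$ is unvisited. So (3) holds.

A plain row has $\psi\ge4L\lambda\mu_\beta\ge0$. A planted row whose entry is used has $\sigma\ge0$ by (5). If its block is visited with another label, then $\psi\ge-(s+3\lambda)\lambda+4L\lambda\ge0$. If its block is unvisited, then $\psi=0$.

*Decoding.* Fix a solution of (1). We claim that at height $j$, for every site $w$ and label $A$,

$$\mu_w-\mathrm{Out}_w(F_w(A))\le(1+\alpha_j)(\mu_w-\mathrm{In}_w(A))+\delta_j, \tag{6}$$

with $\alpha_j=O(\lambda^{j+1}/H^2)$ and $\delta_j=O(H^j\varepsilon_0)$.

Consider a planted row with input literal $a$ and output literal $a'$, and write $\mu=\mu_\beta$. Within its block,

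$$\|y-\mu\mathbf 1_S\|_1=2L[(\mu-a)+(\mu-a')].$$

The vector $\omega$ differs from $s(\mathbf 1_{S_{\rm out}}-\mathbf 1_{S_{\rm in}})$ by at most $4\lambda$ in each coordinate. Combining this with (5) and $\psi\ge-16sL\varepsilon_0$ gives

$$(1-8\lambda/s)(\mu-a')\le(1+8\lambda/s)(\mu-a)+20\varepsilon_0 .$$

Applying this $\ell$ times proves (6) for leaves.

Now let $w$ have height $j\ge1$. Put $a=\mathrm{In}_w(A)$ and $g=\mu_w-a$. Let $a_h$ be the input literal of $w_h$ that occurs in evaluating $F_w(A)$, and let $a_{H+1}=\mathrm{Out}_w(F_w(A))$. Write $1+\alpha=(1+H^{-2})(1+\alpha_{j-1})$. By (2) and induction,

$$a-a_1\le g/H^2,\qquad a_h-a_{h+1}\le\alpha(\mu_{w_h}-a_h)+2\delta_{j-1}.$$

Let $E$ be the sum of these $H+1$ nonnegative upper bounds. Then $a_h\ge a-E$ for all $h$. By (3), $\sum_h(\mu_{w_h}-a_h)\le2\lambda g+HE$. Hence

$$E\le(H^{-2}+2\lambda\alpha)g+\alpha HE+2H\delta_{j-1}.$$

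Since $\alpha H\le1/2$ and $\mu_w-a_{H+1}\le g+E$, inequality (6) follows.

At the root, the correct output literal is therefore $1-O(1/H)$. Every other output literal is $o(1)$. ∎

### A.3 A Gaussian Rectangle Inequality

Let $\gamma_r$ be the law of two standard Gaussian vectors $Z,Z'$ with $\mathbb E[Z'Z^\top]=r\,\mathrm{Id}$.

**Lemma A.2.** *Let $f,g$ take values in $[0,1]$, and put $\Gamma_r=\mathbb E_{\gamma_r}f(Z)g(Z')$. For $B\ge4$ and $0\le\rho\le B^{-1/2}$,*

$$\Gamma_\rho\ge\big(1-2(\lambda+4)\rho\sqrt B\big)\Gamma_0-e^{-\lambda}\,\Gamma_{-1/\sqrt B}-e^{-B}.$$

*Proof.* We may assume that $\Gamma_0\ge e^{-B}$ and $\Gamma_{-1/\sqrt B}\le e^\lambda\Gamma_0$, since otherwise the right side is negative.

Let $p$ and $q$ be the standard Gaussian measure reweighted by $f$ and $g$, respectively. Their relative entropies with respect to the Gaussian sum to at most $\ln(1/\Gamma_0)\le B$. Talagrand's (1996) inequality states that a measure with relative entropy $\kappa$ is the image of the Gaussian under a map with mean squared displacement at most $2\kappa$. So there are $a=a(Z)$ and $a'=a'(Z')$ such that

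$$Z+a\sim p,\qquad Z'+a'\sim q,\qquad\mathbb E\|a\|^2+\mathbb E\|a'\|^2\le2B.$$

Put $\xi=\langle\mathbb Ea,\mathbb Ea'\rangle$. The density $k_r=d\gamma_r/d\gamma_0$ satisfies

$$\ln k_r(x,x')=\text{const}+\frac{2r\langle x,x'\rangle-r^2\|x\|^2-r^2\|x'\|^2}{2(1-r^2)}.$$

Draw $(Z,Z')\sim\gamma_r$, and let $\pi$ be the law of $(Z+a,Z'+a')$. Data processing gives $\mathrm{KL}(\pi\,\|\,p\otimes q)\le\mathbb E\ln k_r(Z,Z')$. By the variational formula for relative entropy,

$$\ln\frac{\Gamma_r}{\Gamma_0}=\ln\mathbb E_{p\otimes q}k_r\ge\mathbb E\big[\ln k_r(Z+a,Z'+a')-\ln k_r(Z,Z')\big].$$

The terms linear in $a$ cancel, because $\mathbb E\langle a,Z'\rangle=r\,\mathbb E\langle a,Z\rangle$. The same holds for $a'$. The Hermite expansion gives $|\mathbb E\langle a,a'\rangle-\xi|\le|r|B$. Therefore

$$(1-r^2)\ln(\Gamma_r/\Gamma_0)\ge r\xi-2r^2B .$$

Taking $r=-B^{-1/2}$ shows that $\xi\ge-(\lambda+2)\sqrt B$. Taking $r=\rho$ then gives $\ln(\Gamma_\rho/\Gamma_0)\ge-2(\lambda+4)\rho\sqrt B$. ∎

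Fix a client and a block $b$. Let $\mathcal C$ consist of the following data:

- the plans, codebooks and shared randomness;
- the client's rows outside $b$;
- the columns of $G$ outside $b$;
- the vectors $(\mathrm{Id}-P^k)G_j^k$ for $j\in b$.

Put $Y=(P^kG_j^k)_{k,\,j\in b}$. Given $\mathcal C$, the array $Y$ is standard Gaussian on its subspace and independent of the client's plain rows in $b$. The client's input is a function of $\mathcal C$ and its rows in $b$. The law of a planted row depends on $Y$ only through the columns $Y_S$.

Given $\mathcal C$, let $\mathbb E_{\rm plain}$ and $\mathbb E_{\rm plant}$ denote expectation over $(u,Y_S)$ for a plain row and for a row planted with $(e,v)$.

**Lemma A.3.** *There is a probability law, with expectation $\mathbb E'$, such that all $f(u),g(Y_S)\in[0,1]$ satisfy*

$$\mathbb E_{\rm plant}fg\ge(1-1/H)\,\mathbb E_{\rm plain}fg-(J+1)\big(e^{-\lambda}\,\mathbb E'fg+e^{-5I}\big).$$

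*Proof.* Compare planting the first $k$ vectors of the row with planting the first $k-1$. Condition on the parts of $u$ and $Y_S$ with index below $k$. This fixes $\vartheta^k$.

The two laws differ only in the correlation between $P^ku^k$ and $Y^k\vartheta^k/\|\vartheta^k\|$, which is $\|\vartheta^k\|$ or $0$. All remaining variables are independent and can be integrated out of $f$ and $g$ separately. Apply Lemma A.2 with $B=5I$. By (4), the multiplicative loss is $O(\lambda H^{-3/2})$. Chain these inequalities over $k$, and let $\mathbb E'$ average the $J+1$ auxiliary laws. ∎

### A.4 What the Server Can Learn

Fix a protocol that makes at most $H^{J-9}\lfloor nI/H\rfloor$ contacts. Divide its execution into $T$ *epochs* of at most $\lfloor nI/H\rfloor$ contacts, of which all but the first $H^{J-9}$ are empty.

Call a client *cheap* if it has at most $H^{J-9}I$ contacts in total. At most $n/H$ clients are not cheap. In any epoch, at most $n/H$ clients have more than $I$ contacts.

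Let $\pi_{i,t}$ be the transcript of link $i$ through epoch $t$, with the epoch boundaries marked. A cheap client has at most $\exp(2H^{J-9}I)$ possible transcripts. The *view* $V_t$ consists of the plans, codebooks, shared randomness, groups, $G$, and all messages through epoch $t$.

Let $\mathbb P_0$ be the law in which all rows are plain. Given $G$, consider the probability that client $i$ gives the replies in $\pi_{i,t}$ when its row $r$ is planted with $(e,v)$. Divide it by the same probability for a plain client. Let $Q_t(e,v)$ be the average of this ratio over clients $i$ in the group of $e$ and rows $r$ in the block of $e$.

The groups are disjoint, and clients are independent given $G$ and the planting choices. Hence, given the tables $\phi$,

$$\frac{d\mathbb P}{d\mathbb P_0}(V_t)=\prod_eQ_t(e,\phi(e)). \tag{7}$$

If only some entries are planted, the density is the product over those entries.

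A *hybrid* is specified by a route $(\beta,X)$ and a subset of $[\ell]$. It is the law $\mathbb P$, except that the entries at those steps of the route are left unplanted. There are $\mathrm{poly}(d)$ hybrids, and $\mathbb P$ is one of them.

**Lemma A.4.** *There are sets of columns $\emptyset=\mathcal H_0\subseteq\dots\subseteq\mathcal H_T$, with $\mathcal H_t$ determined by $V_t$, such that the following hold overwhelmingly under every hybrid.*

1. *$\mathcal H_T$ contains at most $T/H$ columns of each block.*
2. *If $S(e,v)\cap\mathcal H_{t-1}=\emptyset$, then $Q_t(e,v)\ge1-11/H$.*

*Proof.* It suffices to work under the uniform mixture of the hybrids.

In Steps 1–3, fix a client $i$ and a block $b$, and force all rows of client $i$ to be plain. This changes nothing when $i$ is not designated. Condition on $\mathcal C$. The inputs of all other parties depend only on $\mathcal C$, $Y$ and independent randomness. So the probability of a link transcript is a function of the client's rows in $b$ times a function of $Y$. For a row $u_r$ and a support $S$, it follows that

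$$\Pr(\pi_{i,t}=\pi\mid u_r,Y_S)=\Pr(\pi_{i,t}=\pi)\,f_{\pi,r}(u_r)\,g_{\pi,S}(Y_S), \tag{8}$$

where $f_{\pi,r}$ and $g_{\pi,S}$ are nonnegative with Gaussian mean $1$.

*Step 1: few rows are exposed.* For fixed $\pi$, the events $f_{\pi,r}(u_r)>e^I$ are independent over $r$. Each has probability at most $e^{-I}$. The probability that at least $T/(2H)$ of them occur for some cheap transcript is at most

$$\exp(2H^{J-9}I)\,2^T\exp(-IT/(2H))\le e^{-I}.$$

Let $p_r=\Pr(f_{\pi,r}(u_r)\le e^I\mid\pi_{i,t}=\pi)$. By Markov's inequality, overwhelmingly a cheap client satisfies

$$\frac1T\sum_rp_r\ge1-1/H .$$

*Step 2: few columns cover all exposed supports.* Call $S$ *exposed by time $t$* if $g_{\pi_{i,t'},S}(Y_S)>e^I$ for some $t'\le t$. For a fixed transcript, this event has Gaussian probability at most $Te^{-I}$. These events are independent for disjoint supports.

Put $r_0=4H^{J-9}$. There are $\mathrm{poly}(d)$ supports. So the probability that some cheap transcript exposes $r_0$ disjoint supports is at most

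$$\exp(2H^{J-9}I)\,\big(\mathrm{poly}(d)\,e^{-I}\big)^{r_0}\le e^{-I}.$$

As $t$ increases, greedily extend a family of disjoint exposed supports, stopping at $r_0$ members. Let $Z_{i,t}$ be its union, taken over all blocks. It increases with $t$ and has at most $2Lr_0$ columns per block. For a cheap client, it overwhelmingly meets every exposed support.

Next, (8) gives

$$g_{\pi_{i,t},S}\le g_{\pi_{i,t-1},S}\,/\Pr(\pi_{i,t}\mid\pi_{i,t-1}).$$

There are at most $4^{I+1}$ continuations with at most $I$ contacts. Those of conditional probability below $e^{-2I}$ have total probability $e^{-\Omega(I)}$. So, overwhelmingly,

$$g_{\pi_{i,t},S}(Y_S)\le e^{3I} \tag{9}$$

whenever client $i$ is cheap, has at most $I$ contacts in epoch $t$, and satisfies $S\cap Z_{i,t-1}=\emptyset$.

*Step 3: planting cannot be ruled out.* Fix $(e,v)$, and let $\Lambda_r=\mathbb E_{\rm plant}[f_{\pi,r}(u)\mid Y_S]$. This is the likelihood ratio of the client's replies, given $\mathcal C$ and $Y$. Let $E$ be the event that (9) holds and $\Lambda_r<p_r-2/H$.

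For each $\pi$, apply Lemma A.3 to

$$f=e^{-I}f_{\pi,r}\,\mathbf 1\{f_{\pi,r}\le e^I\},\qquad g=e^{-3I}g_{\pi,S}\,\mathbf 1_E .$$

Multiply by $e^{4I}\Pr(\pi_{i,t}=\pi)$ and sum over $\pi$. The right side of (8) sums to $1$ pointwise, so

$$\mathbb E[\Lambda_r\mathbf 1_E]\ge(1-1/H)\,\mathbb E[p_r\mathbf 1_E]-(J+1)(e^{-\lambda}+e^{-I}).$$

By the definition of $E$, this implies $\Pr(E)\le H(J+1)(e^{-\lambda}+e^{-I})$. Under the three conditions after (9), we conclude that overwhelmingly

$$W_i:=\frac1T\sum_r\min\{1,\Lambda_r\}\ge1-3/H. \tag{10}$$

*Step 4: averaging over clients.* Let $W_i'\in[0,1]$ be a function of the public data, $G$, $\pi_{i,t}$ and the rows of client $i$. Write $\overline{W_i'}$ for its conditional mean for a plain client, given the public data, $G$ and $\pi_{i,t}$. This mean is determined by $V_t$.

Condition on the public data, $G$, the planting choices and all messages through epoch $t$. The rows of the undesignated clients are then independent, with exactly these conditional laws. The undesignated members of each group form a uniform sample of those clients. By Hoeffding's inequality, the following three averages overwhelmingly agree up to $1/d$:

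- the average of $W_i'$ over all clients;
- the average of $\overline{W_i'}$ over all clients;
- the average of $\overline{W_i'}$ over any one group.

Put column $j$ in $\mathcal H_t$ if, for some $t'\le t$, the average over all clients of $\overline{\mathbf 1\{j\in Z_{i,t'}\}}$ is at least $1/(HL)$. Each such column lies in $Z_{i,T}$ for at least a $1/(2HL)$ fraction of the clients. A block therefore has at most $4HL^2r_0\le T/H$ such columns. This proves part 1.

Now suppose $S=S(e,v)$ avoids $\mathcal H_{t-1}$. Each of its $2L$ columns lies in $Z_{i,t-1}$ for at most a $2/(HL)$ fraction of the clients. So (10) holds for all but a $7/H$ fraction of the clients. The average of $\overline{W_i}$ over the group of $e$ is thus at least $1-11/H$. Each likelihood ratio in the definition of $Q_t(e,v)$ is the conditional mean of the corresponding $\Lambda_r$. This proves part 2. ∎

### A.5 One Lookup per Epoch

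An entry $e$ is *clean* at time $t$ if $S(e,\phi(e))$ avoids $\mathcal H_t$. A route is *open* at time $t$ if fewer than $\ell/2$ of its entries are clean.

**Lemma A.5.** *Overwhelmingly under $\mathbb P$:*

1. *in every block, each label has at most $\lambda$ preimages;*
2. *at most $d\lambda^\ell$ routes are open at time $T$;*
3. *for each entry $(b,X)$, the output codeword of $X[v]$ avoids $\mathcal H_T$ for at least $M/2$ values of $v$.*

*Proof.* Part 1 is the usual bound for $M$ balls in $M$ bins.

For the other parts, fix the tables and a set $\mathcal H$ with at most $T/H$ columns per block. There are at most $2^d$ such sets. By Lemma A.4, it suffices to take a union bound over them.

In a given register, a codeword meets $\mathcal H$ with probability at most $1/H$. So part 3 fails for a given entry with probability at most $2^MH^{-M/2}$.

A route uses $\ell+1$ codewords, each in at most two registers. If it is open, at least $\ell/4$ of them meet $\mathcal H$. This has probability at most $2^{\ell+1}(2/H)^{\ell/4}$. The number of routes is $H^{2J}M^{J+1}$. For large $\ell$, the product of these two numbers is at most $1/d$.

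Routes with distinct endpoints $(\beta,X_\ell)$ use disjoint sets of codewords, so they are open independently. The probability that $d$ such routes are open is therefore at most $d^{-d}$. By part 1, each endpoint belongs to at most $\lambda^\ell$ routes. ∎

Let $\phi_{-e}$ denote all table values except $\phi(e)$. Call $e$ *undetermined* at time $t$ if its true value has conditional probability at most $8/M$, given $V_t$ and $\phi_{-e}$.

**Lemma A.6.** *With probability $1-o(1)$, for all $t$, every route that is not open at time $t-1$ contains an entry that is undetermined at time $t$.*

*Proof.* Put $\delta=11/H$. Fix $t$, a route, and $\ell/2$ of its steps. Condition on the tables, and let $\mathcal E$ be the set of entries at these steps. Let $B$ be the event that every $e\in\mathcal E$ is clean at time $t-1$ and has $Q_t(e,\phi(e))>2$. We first bound $\mathbb P(B)$.

Let $\tau$ be the first time at which some entry of $\mathcal E$ is not clean, or $t$ if that is earlier. Write $q_e=Q_\tau(e,\phi(e))$ and

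$$Z=\prod_{e\in\mathcal E}(q_e-1+\delta)\prod_{e\notin\mathcal E}q_e .$$

By (7) and optional stopping, every product of distinct $q_e$ has mean $1$ under $\mathbb P_0$. Hence $\mathbb E_0Z=\delta^{\ell/2}$. On $B$ we have $\tau=t$, and $q_e\le2(q_e-1+\delta)$ for $e\in\mathcal E$. Therefore

$$\mathbb P(B\mid\phi)\le2^{\ell/2}\,\mathbb E_0Z_+=2^{\ell/2}\big(\delta^{\ell/2}+\mathbb E_0Z_-\big).$$

All entries of $\mathcal E$ are clean at time $\tau-1$. So $Z<0$ only if part 2 of Lemma A.4 fails. Moreover,

$$|Z|\le\prod_{e\in\mathcal E}(q_e+1)\prod_{e\notin\mathcal E}q_e,$$

which is a sum of $2^{\ell/2}$ densities of hybrids. After averaging over the tables, Lemma A.4 gives $\mathbb E_0Z_-=e^{-\Omega(\lambda)}$. Thus $\mathbb P(B)\le(2\delta)^{\ell/2}+e^{-\Omega(\lambda)}$.

For large $\ell$, we can take a union bound over times, routes and sets of steps. With probability $1-o(1)$, every route that is not open at time $t-1$ then has an entry $e$ that is clean at time $t-1$ and satisfies $Q_t(e,\phi(e))\le2$.

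The input codeword of this entry avoids $\mathcal H_{t-1}$. Lemmas A.4 and A.5 therefore give $\sum_vQ_t(e,v)\ge M/4$. By (7), the conditional law of $\phi(e)$ is proportional to $Q_t(e,\cdot)$. So $e$ is undetermined. ∎

**Proof of Theorem 3.1.** Let $\mathcal B$ be a set of at most $d\lambda^\ell$ possible outputs of true route $t$. Assume that $\mathcal B$ is determined by $V_t$ and the tables outside that route's leaf. We claim that

$$\mathbb P\big(\text{true route }t\text{ has an undetermined entry at time }t\text{, and its output is in }\mathcal B\big)\le\frac{8\ell d\lambda^{2\ell}}M. \tag{11}$$

To see this, fix a step $i\in[\ell]$. Whether $e$ is the $i$-th entry of true route $t$ is determined by $\phi_{-e}$. Given $V_t$ and $\phi_{-e}$, at most $d\lambda^{2\ell}$ values of $\phi(e)$ lead into $\mathcal B$. Those for which $e$ is undetermined have probability at most $8/M$ each. Summing over $i$ proves (11), up to the negligible failure probability of Lemma A.5.

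For $t<T$, let $\mathcal B$ be the set of outputs for which the next route is open at time $t$. Distinct outputs give distinct next routes, all in other leaves. So $|\mathcal B|\le d\lambda^\ell$ overwhelmingly. In the exceptional case, use the empty set. For $t=T$, let $\mathcal B$ contain the output, if any, that agrees with the value of $F_{\rm root}(1)$ decoded from the protocol's answer.

Since $T\le d^{1/3}$ and $M=d^3$, with probability $1-o(1)$ none of the events in (11) occurs. Assume this, together with the conclusion of Lemma A.6.

True route $1$ is not open at time $0$. If true route $t$ is not open at time $t-1$, then it has an undetermined entry at time $t$. Its output is then outside $\mathcal B$, so true route $t+1$ is not open at time $t$. By induction, the decoded answer is wrong. By Lemma A.1, the protocol solves (1) with probability $o(1)$.

Now suppose a correct protocol has expected cost at most one tenth of $H^{J-9}\lfloor nI/H\rfloor$. Truncating it at that budget would leave success probability at least $2/3-1/10-o(1)$ under $\mathbb P$, a contradiction. So every correct protocol has cost $\Omega(ndH^{J-20})$. Finally,

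$$H^{J+1}=\Theta(\min\{1/\varepsilon,d^{1/3}\})\qquad\text{and}\qquad H^{21}\le d^{7/(J+1)}\le d^{\eta/2}.$$

This gives the stated bound for large $d$. ∎

## B The Complete Analysis: Upper Bound

We prove Theorem 3.2. Let $N=nd$, and write $\mathrm{avg}$ for the average over all $N$ constraints. We argue with exact arithmetic. Every comparison below has slack, and all scales are polynomially bounded, so $\widetilde O(1)$ bits per transmitted number suffice.

We show that each phase preserves the invariant

$$\sigma(x^0)\ge-h\ \text{ for all }\sigma,\qquad\mathrm{avg}\,\frac{\sigma(x^*)}{m_\sigma}\le8. \tag{12}$$

It holds for $h=1$ and any $x^0\in\mathcal K$. Since $0\le y_\sigma(x^*)\le1/h$, it implies $h\cdot\mathrm{avg}\,y_\sigma(x^*)^2\le8$.

Fix $\xi=(\varepsilon/(d\log 2n))^{C}$ for a large constant $C$. By Hoeffding's inequality and a net argument, a uniform sample of size $\mathrm{poly}(d/\varepsilon,\log n)$ approximates each average below within $\xi$. This holds simultaneously for all points and pairs of points in $\mathcal K$.

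### B.1 Properties of the Potential

Let $x_1,x_2,\dots$ be the successive models in a phase. They minimize $\Phi$ over shrinking convex sets that contain $x^*$. For $t<t'$, first-order optimality gives

$$\Phi(x_{t'})-\Phi(x_t)\ge h\,\widehat{\mathbb E}\big(y_\sigma(x_{t'})-y_\sigma(x_t)\big)^2+\|x_{t'}-x_t\|^2/d^5. \tag{13}$$

Also $-\ln(1+2/h)\le\Phi(x_t)\le\Phi(x^*)\le10$. So the total increase of $\Phi$ is $\widetilde O(1)$.

Next use $\langle\nabla\Phi(x_t),x^*-x_t\rangle\ge0$ together with $2p(q-p)\le q^2/2$. This gives

$$\widehat{\mathbb E}\,\frac{\sigma(x^*)-\sigma(x_t)}{\sigma(x_t)_++h/2}\le\frac{h\,\widehat{\mathbb E}\,y_\sigma(x^*)^2+1}2 .$$

Consequently,

$$\mathrm{avg}\,\frac{\sigma(x^*)}{\sigma(x_t)_++h/2}\le6. \tag{14}$$

### B.2 Sketches and Refreshes

Take $K=\lceil C'\theta\log(2N/\varepsilon)\rceil$ for a large constant $C'$. For a fixed vector $v$, standard concentration for random signs gives, with probability $1-(\varepsilon/2N)^{\Omega(C')}$,

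$$\tfrac12\|v\|^2\le\|S_iv\|^2/K\le2\|v\|^2,\qquad\|S_i^\top S_iv/K-v\|_\infty\le\|v\|/\sqrt{32\theta}. \tag{15}$$

Under (15), every estimate in step 3(b) has error at most $\theta/4$. An alarm therefore imposes a constraint that is violated by at least $\varepsilon/4$. By (13), it raises $\Phi$ by at least $\varepsilon^2/(16d^{10})$. So a phase has at most $\tau=\mathrm{poly}(d/\varepsilon,\log n)$ models. This bound does not depend on $\xi$, and we may assume $\xi\le1/\tau$. When a scan ends, every constraint satisfies

$$y_\sigma(x)\ge-\theta. \tag{16}$$

For $\theta=1/\varepsilon$, inequality (16) holds without any scan.

The models are chosen adaptively, but (15) still applies. The matrix $S_i$ affects the models only through the first alarm of client $i$, after which it is never used. Until then, the models agree with those of a run in which client $i$ raises no alarm. That run is independent of $S_i$. A union bound over clients and pairs among the first $\tau$ models therefore suffices.

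We now count refreshes. The refreshes of client $i$ in step 3(b) define disjoint time intervals, on each of which $y_i$ has squared displacement at least $\theta^3/2$. Split each interval into $O(\log\tau)$ dyadic intervals and apply Cauchy–Schwarz. At each dyadic scale, (13) bounds the sum of squared displacements, over all clients and intervals, by $\widetilde O(N/h)$. So the total number of refreshes is

$$\widetilde O\Big(\frac{nd}{\varepsilon\theta^3}\Big)=\widetilde O(n\theta)\qquad\text{for }\theta=(d/\varepsilon)^{1/4}.$$

### B.3 Convergence

In step 3(a), each client reports its total weight, and the server then samples $\widetilde O(Rd)$ constraints. By a net argument, the following holds with high probability. Every point satisfying the sample has $y_\sigma<-1/20$ on at most a $1/R$ fraction of the weight.

The total weight thus stays below $eN$, so each weight is doubled at most $\log_2(eN)$ times. By (16), the negative part of $y_\sigma$, averaged over the $R$ broadcast models, is at most

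$$\frac1{20}+\frac{\theta\log_2(eN)}R\le\frac19 .$$

Let $p_\sigma$ be the average of $\sigma(x)_+$ over these models. The returned point $x'$ satisfies

$$\sigma(x')\ge\frac{9p_\sigma-m_\sigma+\sigma(x^0)}{10}=\frac{9p_\sigma-2h}{10}\ge-\frac h2 .$$

Its new scale is $m_\sigma'=\sigma(x')+h\ge0.9\,(p_\sigma+h/2)$. By (14) and Jensen's inequality,

$$\mathrm{avg}\,\frac{\sigma(x^*)}{m_\sigma'}\le\frac6{0.9}<8 .$$

This proves (12) for $h/2$. After $\lceil\log_2(1/\varepsilon)\rceil$ phases, the model satisfies (1).

In each phase, the sketches, refreshes and broadcasts cost $\widetilde O(nd\theta)$ bits. The samples and alarms cost $\mathrm{poly}(d/\varepsilon,\log n)$ bits. ∎
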